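\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{A Short Proof of Linear Convergence for the Alternating Proximity Mapping Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
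\maketitle

\begin{abstract}
Ouyang proved that the alternating proximal mapping method, a primal-dual scheme with variable steps and extrapolation in both variables, converges linearly on strongly convex-strongly concave bilinear saddle-point problems. We give one short proof of her theorems on iterates and on function values, with the constants of her estimates. The idea is to regard the slack in the one-step inequality as a function of the comparison point. This function is convex, and its value and a subgradient at the new iterate can be read off from the update rule. These data show that it is nonnegative. The four original sets of hypotheses are replaced by one condition without auxiliary parameters, and the function values turn out to converge at the same rate without averaging.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C25, 47J25; Secondary 90C47.

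\noindent{\bfseries Keywords:} Saddle-Point Problems, Proximity Mapping, Strong Convexity, Linear Convergence
}

\section{Introduction}

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces, and let $K:\mathcal H_1\to\mathcal H_2$ be linear and continuous. We keep the following assumption throughout.

\begin{assumption}
The functions $g:\mathcal H_1\to\mathbf R\cup\{+\infty\}$ and $h:\mathcal H_2\to\mathbf R\cup\{+\infty\}$ are proper, lower semicontinuous, and strongly convex with moduli $\mu>0$ and $\nu>0$, respectively.
\end{assumption}

The problem is to minimize in $x$ and maximize in $y$ the function
\[
f(x,y):=\innp{Kx,y}+g(x)-h(y).
\]
Fix a saddle-point $(x^*,y^*)\in\dom g\times\dom h$, so that
\begin{equation}\label{eq:saddle}
(\forall (x,y)\in\mathcal H_1\times\mathcal H_2)\quad f(x^*,y)\le f(x^*,y^*)\le f(x,y^*).
\end{equation}
Ouyang \cite{Oy} showed that the scheme \eqref{eq:scheme} below converges linearly to this point. Our purpose is to prove her results more simply.

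Such a proof rests on an inequality that links two consecutive iterates to an arbitrary comparison point $(x,y)$. The usual derivation fixes $(x,y)$, expands each proximal step by a three-point identity, rearranges the bilinear terms until they telescope, and estimates the remainders with adjustable weights. We let $(x,y)$ vary instead. The difference between the two sides of the inequality is convex in $(x,y)$, so it is enough to inspect it at one point. At the new iterate most of its terms vanish. This gives Proposition~\ref{prop:step}, and the main results follow from it in a few lines each.

\begin{enumerate}
\item Theorem~\ref{thm:iterates} gives the linear convergence of the iterates. It contains \cite[Theorems~3.1 and~3.2]{Oy}, whose printed conclusions need the corrections explained in Remark~\ref{rem:misprint}.
\item Theorem~\ref{thm:values} gives the linear convergence of the function values at weighted averages. It contains both parts of \cite[Theorem~4.1]{Oy}. Corollary~\ref{cor:last} obtains the same rate at the iterates themselves, under a weaker hypothesis.
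\end{enumerate}

\subsection{Related work}

The scheme was introduced in \cite{Oy0}. For its linear convergence with both extrapolations present, the only earlier proof we know is that of \cite{Oy}. Proposition~\ref{prop:step} takes the place of Lemmas~2.3--2.5 and~4.2 there, and of the four separate one-step computations in Propositions~3.1, 3.2 and~4.1.

Without the dual extrapolation, that is, for $\beta_k\equiv0$, the scheme is the method of Chambolle and Pock. They proved linear convergence in \cite[Section~5]{CP11} and gave a shorter analysis, including weighted averages, in \cite{CP16}. He and Yuan \cite{HY} recognized the case $\alpha_k\equiv1$, $\beta_k\equiv0$ as a preconditioned proximal point method. This view leads to the four-line ergodic estimate of Lu and Yang \cite{LY}, to the contraction estimates of Dirren et al.\ \cite{DBGLD}, and, with variable metrics, to the testing approach of Valkonen \cite{Va}. These analyses of the Chambolle--Pock method do not include a second extrapolation. The closest result to \cite{Oy} is that of Zhang, Aybat and G\"urb\"uzbalaban \cite[Theorem~1]{ZAG}. It treats constant parameters with $\beta_k\equiv0$ and allows nonlinear coupling. It separates the rate from the extrapolation parameter through a $5\times5$ matrix inequality, whose role is played here by a scalar inequality.

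The energy \eqref{eq:energy} is not new: it collects the terms that telescope in \cite{CP11,ZAG,Oy}. The passage from a gap estimate to function values is also taken from \cite{Oy}. Our contribution is the way the one-step inequality is verified. It is in the spirit of Nesterov's estimate sequences \cite{Ne}, which Song, Wright and Diakonikolas \cite{SWD} applied to a primal-dual method of dual averaging type. It is also related to the three-point lemma \cite{CT}, which bounds a single proximal objective from below. We apply such a bound to the whole slack, after the old and new energies have been subtracted. We know of no earlier use of this argument for \eqref{eq:scheme}. No result of the cited works is used in the proofs.

\subsection{Notation}

We write $\mathbf N=\{0,1,2,\dots\}$, $K^*$ for the adjoint of $K$, and $\partial$ for the convex subdifferential. A function $\varphi$ is \emph{strongly convex with modulus $m\ge0$} if $\varphi-\frac m2\norm{\cdot}^2$ is convex. The point $p=\Prox_\varphi(z)$ is characterized by $z-p\in\partial\varphi(p)$. We use the conventions $0/0=0$, $0^0=1$, and $c/0=+\infty$ for $c>0$.

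\subsection{Outline}

Section~\ref{sec:prelim} states the scheme and the condition on its parameters, and proves the one-step inequality. Sections~\ref{sec:iterates} and~\ref{sec:values} apply it to iterates and to function values.

\section{Preliminaries}\label{sec:prelim}

Our tool is the following textbook estimate.

\begin{fact}\label{fact}
If $\varphi$ is proper and strongly convex with modulus $m\ge0$, and $u\in\partial\varphi(z)$, then for every $w$,
\[
\varphi(w)\ \ge\ \varphi(z)+\innp{u,w-z}+\frac m2\norm{w-z}^2\ \ge\ \varphi(z)-\frac{\norm u^2}{2m}.
\]
\end{fact}

The first inequality is the subgradient inequality for $\varphi-\frac m2\norm{\cdot-z}^2$, and the second follows by minimizing the middle expression over $w$.

By \eqref{eq:saddle}, the points $x^*$ and $y^*$ minimize $f(\cdot,y^*)$ and $-f(x^*,\cdot)$. Hence Fact~\ref{fact} with $u=0$ gives
\begin{equation}\label{eq:growth}
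f(x,y^*)-f(x^*,y)\ \ge\ \frac\mu2\norm{x-x^*}^2+\frac\nu2\norm{y-y^*}^2 .
\end{equation}

\subsection{Alternating Proximal Mapping Method}

Take $(x^0,y^0)\in\mathcal H_1\times\mathcal H_2$, and write $d^k:=x^k-x^{k-1}$ and $e^k:=y^k-y^{k-1}$, with $d^0:=0$. Given steps $\tau_k,\sigma_k>0$ and real extrapolation parameters $\alpha_k,\beta_k$, the method is
\begin{equation}\label{eq:scheme}
(\forall k\in\mathbf N)\quad
\begin{aligned}
y^{k+1}&=\Prox_{\sigma_kh}\bigl(y^k+\sigma_kK(x^k+\alpha_{k-1}d^k)\bigr),\\
x^{k+1}&=\Prox_{\tau_kg}\bigl(x^k-\tau_kK^*(y^{k+1}+\beta_ke^{k+1})\bigr).
\end{aligned}
\end{equation}
The value of $\alpha_{-1}$ is irrelevant, since $d^0=0$. Equivalently,
\begin{equation}\label{eq:incl}
-\beta_kK^*e^{k+1}\in\partial g(x^{k+1})+\frac{d^{k+1}}{\tau_k}+K^*y^{k+1},
\qquad
\alpha_{k-1}Kd^k\in\partial h(y^{k+1})+\frac{e^{k+1}}{\sigma_k}-Kx^k .
\end{equation}

Fix a rate $\xi\in(0,1)$. As in \cite{Oy}, the steps lie in intervals $[t,T]$ and $[s,S]$, where
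\[
0<t:=\inf_{k\in\mathbf N}\tau_k\le T:=\sup_{k\in\mathbf N}\tau_k<\infty,\qquad
0<s:=\inf_{k\in\mathbf N}\sigma_k\le S:=\sup_{k\in\mathbf N}\sigma_k<\infty,
\]
and $A:=\sup_{k\in\mathbf N}(\alpha_k-\xi)^2$ and $B:=\sup_{k\in\mathbf N}\beta_k^2$ are finite. For $\zeta\in\{1,2\}$, put
\[
m:=\zeta\mu+\frac1T-\frac1{\xi t},\quad
n:=\zeta\nu+\frac1S-\frac1{\xi s},\quad
a:=\frac\xi T-\frac{A\norm K^2}{n},\quad
b:=\frac1S-\frac{B\norm K^2}{m}.
\]
The condition on the parameters is
\begin{equation}\tag{$\mathrm C_\zeta$}\label{eq:C}
m,\,n,\,a,\,b\ge0\qquad\text{and}\qquad ab\ge\xi^2\norm K^2 .
\end{equation}
It forces $\xi TS\norm K^2\le1$, because $ab\le\xi/(TS)$. Also $(\mathrm C_1)$ implies $(\mathrm C_2)$, because $m,n,a,b$ do not decrease when $\zeta$ grows.

The hypotheses of \cite{Oy} ask for positive $\eta_1,\eta_2,\eta_3$ with
\begin{equation}\label{eq:eta}
\begin{gathered}
m\ge\eta_3B\norm K^i,\qquad n\ge\eta_2A\norm K^i,\\
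\eta_1\xi^2\norm K^i+\frac{\norm K^{2-i}}{\eta_2}\le\frac\xi T,\qquad
\frac{\norm K^{2-i}}{\eta_1}+\frac{\norm K^{2-i}}{\eta_3}\le\frac1S .
\end{gathered}
\end{equation}
The pair $(\zeta,i)$ is $(2,1)$ in Theorem~3.1, $(2,2)$ in Theorem~3.2, $(1,1)$ in Theorem~4.1(a), and $(1,2)$ in Theorem~4.1(b). All four also assume $\xi TS\norm K^2<1$ and fix $\eta_4\ge T$ with $\xi\eta_4S\norm K^2<1$. The next lemma shows that they are all covered by \eqref{eq:C}.

\begin{lemma}\label{lem:eta}
For $\zeta,i\in\{1,2\}$, the inequalities \eqref{eq:eta} imply \eqref{eq:C}.
\end{lemma}

\begin{proof}
The first line of \eqref{eq:eta} gives $m,n\ge0$, $A\norm K^2/n\le\norm K^{2-i}/\eta_2$, and $B\norm K^2/m\le\norm K^{2-i}/\eta_3$. The second line then gives $a\ge\eta_1\xi^2\norm K^i$ and $b\ge\norm K^{2-i}/\eta_1$. Multiply these two bounds.
\end{proof}

\subsection{Properties of Iteration Points}

Define the energy, as a function of the comparison point, by
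\begin{equation}\label{eq:energy}
E_k(x,y):=\frac{\norm{x-x^k}^2}{2\tau_k}+\frac{\norm{y-y^k}^2}{2\sigma_k}-\xi\innp{Kd^k,y-y^k}+\frac{\xi\norm{d^k}^2}{2T}.
\end{equation}
The last two terms vanish for $k=0$. Minimizing them over $d^k$ shows that, under \eqref{eq:C},
\begin{equation}\label{eq:lower}
2E_k(x,y)\ \ge\ \frac1{\tau_k}\norm{x-x^k}^2+\Bigl(\frac1{\sigma_k}-\xi T\norm K^2\Bigr)\norm{y-y^k}^2\ \ge\ 0 .
\end{equation}

\begin{proposition}\label{prop:step}
Let $\zeta\in\{1,2\}$ and suppose that \eqref{eq:C} holds. Then for all $k\in\mathbf N$ and $(x,y)\in\mathcal H_1\times\mathcal H_2$,
\begin{multline}\label{eq:step}
f(x^{k+1},y)-f(x,y^{k+1})\ \le\ E_k(x,y)-\frac1\xi E_{k+1}(x,y)\\
+(\zeta-1)\Bigl(\frac\mu2\norm{x-x^{k+1}}^2+\frac\nu2\norm{y-y^{k+1}}^2\Bigr).
\end{multline}
\end{proposition}

\begin{proof}
Let $\Delta(x,y)$ be the right side minus the left side. No term involves both $x$ and $y$, so $\Delta(x,y)=\varphi(x)+\psi(y)$.

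\emph{Convexity.} The function $\varphi$ is $g$ plus a multiple of $\norm{\cdot}^2$ plus an affine function. Adding the coefficients shows that it is strongly convex with modulus $\zeta\mu+\frac1{\tau_k}-\frac1{\xi\tau_{k+1}}\ge m$. In the same way, $\psi$ is strongly convex with modulus $\zeta\nu+\frac1{\sigma_k}-\frac1{\xi\sigma_{k+1}}\ge n$.

\emph{Subgradients at $(x^{k+1},y^{k+1})$.} The squares centered at this point have zero gradient there. So, by \eqref{eq:incl} and $x^{k+1}-d^{k+1}=x^k$,
\begin{align*}
\partial\varphi(x^{k+1})&=\partial g(x^{k+1})+\frac{d^{k+1}}{\tau_k}+K^*y^{k+1}\ \ni\ -\beta_kK^*e^{k+1},\\
\partial\psi(y^{k+1})&=\partial h(y^{k+1})+\frac{e^{k+1}}{\sigma_k}-\xi Kd^k+Kd^{k+1}-Kx^{k+1}\ \ni\ (\alpha_{k-1}-\xi)Kd^k .
\end{align*}

\emph{Value at $(x^{k+1},y^{k+1})$.} The values of $f$ cancel, and only the last term of $E_{k+1}$ survives. Since $\tau_k\le T$ and $\sigma_k\le S$,
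\[
\Delta(x^{k+1},y^{k+1})=E_k(x^{k+1},y^{k+1})-\frac{\norm{d^{k+1}}^2}{2T}
\ \ge\ \frac{\xi\norm{d^k}^2}{2T}-\xi\innp{Kd^k,e^{k+1}}+\frac{\norm{e^{k+1}}^2}{2S}.
\]

By Fact~\ref{fact}, $\Delta$ nowhere falls below this value by more than $\frac{B\norm K^2}{2m}\norm{e^{k+1}}^2+\frac{A\norm K^2}{2n}\norm{d^k}^2$. Therefore
\[
2\Delta(x,y)\ \ge\ a\norm{d^k}^2-2\xi\norm K\norm{d^k}\norm{e^{k+1}}+b\norm{e^{k+1}}^2,
\]
which is nonnegative by \eqref{eq:C}.
\end{proof}

\begin{remark}
For the Chambolle--Pock choice $\alpha_k\equiv\xi$, $\beta_k\equiv0$, both subgradients are zero. The proof then says that the new iterate minimizes $\Delta$ and that the minimum is nonnegative.
\end{remark}

\section{Linear Convergence of Iteration Points}\label{sec:iterates}

Set $R:=2E_0(x^*,y^*)=\frac1{\tau_0}\norm{x^0-x^*}^2+\frac1{\sigma_0}\norm{y^0-y^*}^2$.

\begin{theorem}\label{thm:iterates}
Suppose that $(\mathrm C_2)$ holds and that $\xi TS\norm K^2<1$. Then for every $k\in\mathbf N$,
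\begin{equation}\label{eq:main}
\frac1{\tau_k}\norm{x^k-x^*}^2+\Bigl(\frac1{\sigma_k}-\xi T\norm K^2\Bigr)\norm{y^k-y^*}^2\ \le\ \xi^kR .
\end{equation}
In particular, for every $\eta_4\ge T$ with $\xi\eta_4S\norm K^2<1$, for instance $\eta_4=T$,
\begin{equation}\label{eq:separate}
\norm{x^k-x^*}^2\le\xi^k\,TR,\qquad
\norm{y^k-y^*}^2\le\xi^k\Bigl(\frac1S-\xi\eta_4\norm K^2\Bigr)^{-1}R,
\end{equation}
so $(x^k,y^k)$ converges linearly to $(x^*,y^*)$.
\end{theorem}

\begin{proof}
Take $\zeta=2$ and $(x,y)=(x^*,y^*)$ in \eqref{eq:step}. By \eqref{eq:growth}, the left side is at least the last term on the right. Thus $E_{k+1}(x^*,y^*)\le\xi E_k(x^*,y^*)$, and so $2E_k(x^*,y^*)\le\xi^kR$. Now \eqref{eq:lower} gives \eqref{eq:main}, and \eqref{eq:separate} follows from $\tau_k\le T\le\eta_4$ and $\sigma_k\le S$.
\end{proof}

\begin{remark}\label{rem:misprint}
Theorems~3.1 and~3.2 of \cite{Oy} print \eqref{eq:separate} without the squares on the left and without the exponent $-1$. These are misprints. What the proofs there establish is \eqref{eq:main} with $\eta_4$ in place of $T$, and Theorem~\ref{thm:iterates} implies this.

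Both corrections are necessary. Take $\mathcal H_1=\mathcal H_2=\mathbf R$, $K=0$, $g=h=\frac12|\cdot|^2$, $\mu=\nu=1$, $\tau_k=\sigma_k=2$, $\alpha_k=\xi=\frac15$, and $\beta_k=0$. The hypotheses of both theorems hold with $\eta_1=\eta_2=\eta_3=10$ and $\eta_4=2$. Starting from $(0,1)$ we get $y^k=3^{-k}$, which is not $O(\xi^k)$. Moreover, $|y^1|^2=\frac19$ exceeds $\xi R/S=\frac1{20}$. So $\xi$ is the rate of the squared distances.
\end{remark}

For constant parameters we recover the conditions of \cite[Corollaries~3.1, 3.2 and~4.1]{Oy}, without the numbers $\eta_j$.

\begin{corollary}\label{cor:constant}
Let $\zeta\in\{1,2\}$ and $(\tau_k,\sigma_k,\alpha_k,\beta_k)\equiv(\tau,\sigma,\alpha,\beta)$. Suppose that $\frac1{1+\zeta\mu\tau}<\alpha<1$, $\alpha\ge\frac1{1+\zeta\nu\sigma}$, $\alpha\tau\sigma\norm K^2<1$, and
\[
\sigma\beta^2\norm K^2\le\bigl(1-\alpha\tau\sigma\norm K^2\bigr)\Bigl(\zeta\mu+\frac1\tau-\frac1{\alpha\tau}\Bigr).
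\]
Then \eqref{eq:C} holds with $\xi=\alpha$. Hence Theorem~\ref{thm:iterates} applies with this rate, and so does Theorem~\ref{thm:values} below when $\zeta=1$.
\end{corollary}

\begin{proof}
Here $A=0$, $m>0$, $n\ge0$, $a=\alpha/\tau$, and $b\ge\alpha\tau\norm K^2$.
\end{proof}

\section{Linear Convergence of Function Values}\label{sec:values}

For $k\in\mathbf N$, set
\[
W_k:=\sum_{j=0}^k\xi^{-j},\qquad
(\hat x_k,\hat y_k):=\frac1{W_k}\sum_{j=0}^k\xi^{-j}(x^{j+1},y^{j+1}).
\]
Recall that $E_0(x,y)=\frac1{2\tau_0}\norm{x-x^0}^2+\frac1{2\sigma_0}\norm{y-y^0}^2$.

\begin{theorem}\label{thm:values}
Suppose that $(\mathrm C_1)$ holds and that $\xi TS\norm K^2<1$. Then there is $M>0$ such that for every $k\in\mathbf N$,
\begin{align*}
f(\hat x_k,\hat y_k)-f(x^*,y^*)&\le\xi^kE_0(x^*,\hat y_k)\le\xi^kM,\\
f(x^*,y^*)-f(\hat x_k,\hat y_k)&\le\xi^kE_0(\hat x_k,y^*)\le\xi^kM .
\end{align*}
\end{theorem}

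\begin{proof}
Let $(x,y)\in\dom g\times\dom h$. Multiply the $j$th inequality \eqref{eq:step}, with $\zeta=1$, by $\xi^{-j}$ and sum over $0\le j\le k$. The right sides telescope, and $E_{k+1}\ge0$. By Jensen's inequality and $W_k\ge\xi^{-k}$,
\[
f(\hat x_k,y)-f(x,\hat y_k)\ \le\ \frac{E_0(x,y)}{W_k}\ \le\ \xi^kE_0(x,y).
\]
Take $(x,y)=(x^*,\hat y_k)$ and $(x,y)=(\hat x_k,y^*)$, and use \eqref{eq:saddle}. This gives the first inequality in each line. Since $(\mathrm C_1)$ implies $(\mathrm C_2)$, Theorem~\ref{thm:iterates} shows that the iterates, and hence their averages, are bounded. This gives $M$.
\end{proof}

For the rate alone, neither averaging nor the stronger condition $(\mathrm C_1)$ is needed.

\begin{corollary}\label{cor:last}
Under the hypotheses of Theorem~\ref{thm:iterates}, $|f(x^{k+1},y^{k+1})-f(x^*,y^*)|=O(\xi^k)$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:step} with $\zeta=2$ at $(x^*,y^{k+1})$ and at $(x^{k+1},y^*)$. With \eqref{eq:saddle} and $E_{k+1}\ge0$, this gives
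\begin{align*}
f(x^{k+1},y^{k+1})-f(x^*,y^*)&\le E_k(x^*,y^{k+1})+\frac\mu2\norm{x^{k+1}-x^*}^2,\\
f(x^*,y^*)-f(x^{k+1},y^{k+1})&\le E_k(x^{k+1},y^*)+\frac\nu2\norm{y^{k+1}-y^*}^2 .
\end{align*}
The right sides are quadratic forms with bounded coefficients in the errors $x^j-x^*$ and $y^j-y^*$, $|j-k|\le1$. These errors are $O(\xi^{k/2})$ by \eqref{eq:separate}.
\end{proof}

\end{document}
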